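# How Much of the Process Must Be Supervised? A Threshold for Learning Noisy Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A composition of known noisy operations is easy to learn from complete execution traces and can be cryptographically hard to learn from inputs and outputs. We locate the transition when each sample reveals $k$ intermediate values. Fix a finite vocabulary and a finite library $\mathcal F$ of operations. Each position of a circuit replaces its value by a uniform symbol with its own unknown probability, at most a fixed $p\in(0,1)$. We define an integer $\kappa(\mathcal F)$, computed from the operation tables by linear programming. If $k\ge\kappa(\mathcal F)$, circuits of any size and depth are learnable in polynomial time. If $k<\kappa(\mathcal F)$, the library is functionally complete, and one-way functions exist, they are not, even with chosen inputs and adaptively chosen positions. Maximum, minimum, and increment need two values per trace, and adding modular addition raises this to three. The general lower bound mixes noiseless and noisy positions. When all positions have the same sufficiently small positive noise rate, we prove the matching lower bound for two families of complete libraries, which include these examples.

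## 1 Introduction

A learner that already knows a set of operations needs few samples to determine how a new task combines them. Anonymous (2027) makes this precise for noisy sequential computations. Their Circuit-AD procedure selects a composition from input/output pairs, with a sample requirement nearly linear in its size. The selection is an exhaustive search, and the authors leave efficient search as an open question. With complete traces the difficulty disappears, because each position can be fitted separately.

Outcome supervision and process supervision are the two ends of a scale. Intermediate values may be costly to record, so a supervisor might reveal only a few from each execution. How many make learning efficient, and what determines that number?

For deterministic circuits, one value per sample suffices (Rivest & Sloan, 1994). Having learned the earlier positions, the learner recomputes their values from the input. Noise removes this possibility: the input no longer determines what happened in a particular execution. If operations have at most $c$ arguments, then $c+1$ values suffice, since they can show a position together with its parents. The question concerns the range between these bounds.

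We give an exact answer for every functionally complete library under bounded replacement noise. The answer is not determined by arity or by the functions the library can express. Nor is it the largest requirement of any single operation. Negation with $c$-ary AND needs two values, and so does negation with $c$-ary OR, but the library containing all three needs $c$.

Throughout, the vocabulary and library are fixed and the circuit grows. Our contributions are:

1. **A threshold computed from the library.** We define $\kappa(\mathcal F)$ through the errors that statistics of $k$ coordinates cannot detect. For complete libraries and noise rates at most $p$, efficient learning is possible exactly when $k\ge\kappa(\mathcal F)$, assuming one-way functions (Section 3).
2. **Efficient learning at the threshold.** The algorithm applies to every library and input distribution. It needs no cryptographic assumption and is not told the individual noise rates (Section 4).
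3. **Concealment below the threshold.** Over a complete library, any Boolean computation has a noisy implementation whose probes can be simulated from its outcome. We also obtain this with every position noisy, at small noise rates and for two families of libraries (Section 5).

The appendices contain the proofs. Appendix E discusses earlier work and the origin of the tools.

## 2 Noisy Circuits and Partial Traces

Let $\mathcal V=\{0,\dots,q-1\}$ with $q\ge2$. A *library* $\mathcal F$ is a finite set of operations $g:\mathcal V^a\to\mathcal V$ with arities $a\le c$. We treat the operations as known, for example from abundant source data.

**Definition 2.1 (Noisy circuit).** A circuit of size $L$ has inputs $\mathbf X=V_{1:M}$ and output $Y=V_L$. Each position $i>M$ has an operation from $\mathcal F$, an ordered list of distinct earlier parents, and a rate $p_i$. With probability $1-p_i$, the value $V_i$ is the operation applied to the parents. Otherwise it is uniform on $\mathcal V$. The replacements are independent.

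Fix a rational $p\in(0,1)$. The class $\mathcal C_{\le p}(\mathcal F)$ contains the circuits with all $p_i\le p$. Its subclass $\mathcal C_{=p}(\mathcal F)$ has all $p_i=p$, as in the noisy arithmetic examples of Anonymous (2027). A library is *complete* if every function $\mathcal V^s\to\mathcal V$, $s\ge1$, is computed by a noiseless circuit.

The *concept* of a circuit is $\mu(y\mid\mathbf x)=P(Y=y\mid\mathbf X=\mathbf x)$. A predictor $\hat\mu$ has excess log risk

$$\mathcal E(\hat\mu)=\mathbb E_{\mathbf X}\,D_{\rm KL}\big(\mu(\cdot\mid\mathbf X)\,\|\,\hat\mu(\cdot\mid\mathbf X)\big).$$

**Definition 2.2 (Learning from $k$ probes).** A $k$-probe sample is an independent execution in which the learner sees $\mathbf X$, $Y$, and the values at up to $k$ positions of its choice. A class is *efficiently learnable from $k$ probes* if an algorithm, given $M$, $L$, and $\eta$, achieves $\mathcal E(\hat\mu)\le\eta$ with probability at least $2/3$ in time $\mathrm{poly}(L,1/\eta)$. This must hold for every circuit in the class and every input distribution. The algorithm returns a randomized Boolean circuit that samples from $\hat\mu(\cdot\mid\mathbf x)$.

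Thus $k=0$ is outcome supervision and $k=L$ is process supervision. Constants may depend on $\mathcal F$, $p$, and $k$.

## 3 The Supervision Threshold

### 3.1 Errors that local statistics cannot detect

**Example 3.1 (Maximum and addition).** The function

$$y-\max(a,b)+q\,\mathbb 1\{y<a\}+q\,\mathbb 1\{y<b\}\tag{1}$$

is nonnegative and vanishes exactly when $y=\max(a,b)$. Each term involves at most two coordinates. Pairwise observations can therefore verify a maximum, although no sample shows all three values. They cannot verify modular addition: for independent uniform $a,b$, the triple $(a,b,a+b)$ has the same pairwise marginals as three independent symbols.

A function on $\mathcal V^m$ is *$k$-local* if it is a sum of functions of at most $k$ coordinates each.

**Definition 3.2 (Closure).** The closure $\mathrm{cl}_k(\Gamma)$ of a nonempty set $\Gamma\subseteq\mathcal V^m$ is the common zero set of the nonnegative $k$-local functions that vanish on $\Gamma$.

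For a nonempty set $B$ contained in the range of $g$, put $\Gamma(g,B)=\{(x,g(x)):g(x)\in B\}$. We think of $B$ as the values that a position actually computes.

**Definition 3.3 (Ambiguity).** Fix $k\ge1$ and $B\subseteq\mathcal V$. For distinct $y,y'\in B$, draw an arrow $y\to y'$ if some $g\in\mathcal F$ whose range contains $B$ has an argument tuple $x$ with

$$g(x)=y\qquad\text{and}\qquad(x,y')\in\mathrm{cl}_k(\Gamma(g,B)).$$

The library is *$k$-ambiguous* if, for some $B$, two values have arrows in both directions. The *threshold* $\kappa(\mathcal F)$ is the least $k\ge1$ for which $\mathcal F$ is not $k$-ambiguous.

An arrow records an undetectable error: an operation predicts $y$, the true value is $y'$, and no local check objects. Closures shrink as $k$ grows, so ambiguity holds exactly for $1\le k<\kappa(\mathcal F)$. Membership in a closure is a linear program (Lemma A.1). Every complete library satisfies $2\le\kappa(\mathcal F)\le c+1$.

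### 3.2 The characterization

**Theorem 3.4 (Supervision threshold).** *Fix a library $\mathcal F$ and a rational $p\in(0,1)$.*

*(a) If $k\ge\kappa(\mathcal F)$, then $\mathcal C_{\le p}(\mathcal F)$ is efficiently learnable from $k$ probes. Uniformly random probe positions suffice.*

*(b) Suppose $\mathcal F$ is complete and one-way functions exist. If $k<\kappa(\mathcal F)$, then $\mathcal C_{\le p}(\mathcal F)$ is not efficiently learnable from $k$ probes. This holds at accuracy $\eta=1/50$, for circuits with rates in $\{0,p\}$, even if the learner chooses the inputs and probes each execution adaptively.*

The following complete libraries illustrate the theorem. Appendix A.2 verifies each value.

| Library | $\kappa(\mathcal F)$ |
|---|---|
| Maximum, minimum, increment modulo $q$ | $2$ |
| These, modular addition, and any other operations of arity at most two | $3$ |
| $\mathrm{AND}_c$, NOT ($c\ge2$) | $2$ |
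| $\mathrm{OR}_c$, NOT | $2$ |
| $\mathrm{AND}_c$, $\mathrm{OR}_c$, NOT | $c$ |
| $\mathrm{AND}_c$, $\mathrm{XOR}_c$, NOT | $c+1$ |

The second row includes the nine-operation library of Anonymous (2027, Appendix G.7). Enlarging a library can shorten compositions, but the table shows that it can also raise the supervision needed to learn them.

The threshold is the same for every positive noise bound. At $p=0$, one probe suffices (Appendix B.4).

## 4 Learning at the Threshold

A *candidate* for a position is an operation together with a parent list. One might test candidates by simulating the part of the circuit already learned. Errors in that simulation would affect the next choice and could multiply with depth. Our learner treats each position separately, using only observed marginals.

1. **Remove the noise.** Estimate the position's rate and subtract its effect from the $k$-wise marginals.
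2. **Retain candidates.** Find the set $B$ of values computed with appreciable probability. Keep every candidate that passes the local check for $\Gamma(g,B)$.
3. **Resolve disagreements during execution.** Evaluate all retained candidates. Among their predictions in $B$, choose the one to which every other prediction has an arrow. Then apply the estimated noise.

The checks need not identify the true candidate. They ensure that, on almost every execution, each wrong prediction in $B$ has an arrow to the correct value. Without opposite arrows, this singles out the correct value.

For example, pairwise checks can miss an $\mathrm{AND}_c$ candidate that predicts $1$ when the truth is $0$, but they detect the reverse error. With only AND and NOT, disagreements are resolved in favor of $0$. Once OR is available and $c\ge3$, undetected errors occur in both directions.

Each rule is accurate under the true distribution of the earlier values, so errors add along the circuit. Appendix B gives the analysis.

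## 5 Concealment Below the Threshold

### 5.1 Probes that reveal only the outcome

The lower bound rests on an unconditional statement.

**Definition 5.1 (Concealment).** A class *conceals computations from $k$ probes* if a polynomial-time construction has the following property. It receives a Boolean circuit $F(w,\mathbf x)$ with one output bit and $|\mathbf x|\ge c$, a key $w$, and $\lambda$ in unary. It returns a circuit $C_w$ in the class, of size independent of $w$, such that for every Boolean input $\mathbf x$:

1. The output equals $F(w,\mathbf x)$ with probability at least $9/10$.
2. If $F(w,\mathbf x)=F(w',\mathbf x)$, then for every set $S$ of at most $k$ positions, the laws of $(V_S,Y)$ under $C_w$ and $C_{w'}$ are within $2^{-\lambda}$ in total variation.

**Theorem 5.2 (Concealment).** *If $\mathcal F$ is complete and $k<\kappa(\mathcal F)$, then the circuits with rates in $\{0,p\}$ conceal computations from $k$ probes.*

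Taking $F$ to be a pseudorandom function gives Theorem 3.4(b).

Secure computation can hide a key from probes once the key is held in random shares. The difficulty is to create those shares. The key must be stored in the circuit's operations and wiring, and every position that reads it can be probed.

We store a key bit as a choice between two candidates. Giving both choices the same argument distribution need not hide the bit. For $\mathrm{AND}_c(x)$ and $\mathrm{OR}_c(x')$, the pairwise statistic $\mathbb E[V(\sum_jx_j-c+\frac12)]$ separates them whenever they disagree with positive probability.

The construction therefore repeats the choice many times. At first it supplies arguments on which the candidates agree. At a random repetition it supplies arguments on which they differ, and so learns the bit. It then uses the bit to bias the remaining repetitions. Averaged over the random time, this bias cancels the evidence left by the reading, up to an exponentially small error (Lemma C.2). Opposite arrows provide the distributions needed for the cancellation.

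### 5.2 Noise at every position

The construction above performs its secure computation with noiseless operations. For two families of libraries we remove that requirement. Call an operation *Latin* if it is a bijection in each argument when the others are fixed. Modular addition and subtraction are Latin.

**Theorem 5.3 (Equal positive noise).** *For every complete library there is $p_0>0$ such that, for rational $0<p\le p_0$, the class $\mathcal C_{=p}(\mathcal F)$ conceals computations from one probe. If $\mathcal F$ contains a Latin operation of arity $d\ge1$, the class conceals computations from $d$ probes.*

**Corollary 5.4.** *Assume one-way functions. Let $\mathcal F$ be complete, and suppose that $\kappa(\mathcal F)=2$ or that $\mathcal F$ contains a Latin operation of its maximum arity. For rational $0<p\le p_0$, the class $\mathcal C_{=p}(\mathcal F)$ is efficiently learnable from $k$ probes exactly when $k\ge\kappa(\mathcal F)$.*

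Error correction alone does not prove this, because the pattern of errors can carry information about hidden values. Appendix D shows that this information is exponentially unlikely to travel far.

## 6 Conclusions

For a fixed library, a constant number of intermediate values per execution makes noisy compositions efficiently learnable. For complete libraries with bounded replacement noise, and assuming one-way functions, the least such number is $\kappa(\mathcal F)$. At the threshold, undetectable errors never run in both directions, and the learner can resolve them. Below it, a circuit can use a secret while its probes reveal essentially only its answer.

## Reproducibility statement

There are no experiments. Beyond elementary inequalities and Farkas' lemma, the proofs use four published results, each stated where it is needed: Post's completeness theorem, passively secure multiparty computation, pseudorandom functions from one-way functions, and explicit expanders with their mixing bound.

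# Supplementary Material

## A Closures and examples

### A.1 Duality

Write $\alpha\equiv_k\beta$ if two measures have the same marginal on every set of at most $k$ coordinates.

**Lemma A.1.** *Let $\Gamma\subseteq\mathcal V^m$ be nonempty.*

*(i) Some rational nonnegative $k$-local function has zero set $\mathrm{cl}_k(\Gamma)$ and is at least $1$ elsewhere.*

*(ii) A point $z$ lies in $\mathrm{cl}_k(\Gamma)$ if and only if there are rational nonnegative measures $\alpha\equiv_k\beta$ with $\alpha$ supported on $\Gamma$ and $\beta(z)>0$.*

*Proof.* Let $e(z)$ be the vector of indicators of all assignments to at most $k$ coordinates. The $k$-local functions are the linear functionals of $e(z)$. By Farkas' lemma over $\mathbb Q$, exactly one of the following holds:

- There are $\beta'_u\ge0$ and unrestricted $t_u$ with $e(z)+\sum_u\beta'_ue(u)=\sum_{u\in\Gamma}t_ue(u)$.
- A rational nonnegative $k$-local function vanishes on $\Gamma$ and is positive at $z$.

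In the first case, moving the terms with $t_u<0$ to the left gives the measures in (ii). Whenever such measures exist, a nonnegative $k$-local function vanishing on $\Gamma$ has integral zero under $\alpha$, hence under $\beta$, and so vanishes at $z$. This proves (ii). For (i), sum the functions in the second case over all $z\notin\mathrm{cl}_k(\Gamma)$ and rescale. ∎

### A.2 The thresholds in Section 3

If the whole graph of $g$ equals its closure, then $g$ contributes no arrow for any $B$. This always holds for $k=c+1$, so $\kappa\le c+1$.

A complete library contains a nonconstant $g$, say with $g(x)=y\ne y'=g(x')$. Since

$$\delta_{(x,y)}+\delta_{(x',y')}\equiv_1\delta_{(x,y')}+\delta_{(x',y)},$$

the library is $1$-ambiguous and $\kappa\ge2$.

**Arithmetic.** Maximum and cyclic increment generate every operation on $\mathcal V$ (Post, 1921). Incrementing $q$ times copies a value, so requiring distinct parents causes no difficulty. The graphs of maximum and minimum are closed at $k=2$, by (1) and its mirror image. The graph of a unary operation is also closed at $k=2$. This gives the first row.

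The uniform distribution on the graph of a $d$-ary Latin operation has uniform $d$-wise marginals. Its closure at $k=d$ is therefore the whole space, and $\kappa\ge d+1$. This gives the second and last rows.

**AND and OR.** Double negation supplies copies, so the Boolean libraries in the table are complete. The $2$-local function $y\sum_j(1-x_j)$ vanishes on the graph of $\mathrm{AND}_c$ and excludes the arrow $0\to1$. This gives the third row, and the fourth is dual.

For $k<c$, set $y=0$ and take $x$ uniform on either parity class. These two laws are $k$-equivalent. One is supported on the graph of $\mathrm{AND}_c$, and the other charges $(1,\dots,1,0)$. Hence AND gives $1\to0$, and dually OR gives $0\to1$.

At $k=c$, the nonnegative function $\prod_jx_j-y+2y\sum_j(1-x_j)$ vanishes exactly on the graph of AND. Its dual does the same for OR. This gives the fifth row.

## B Proof of Theorem 3.4(a)

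Assume that $\mathcal F$ is not $k$-ambiguous. Fix a position $i>M$ and let $Z=V_{1:i-1}$. There are at most $J=|\mathcal F|L^c$ candidates. For a candidate $b$, write $Z_b$ for its arguments and $b(Z)$ for its prediction. Let $a$ be the true candidate.

For nonempty $B\subseteq\mathrm{range}(b)$, let $\psi_{b,B}(Z,y)$ be the function of Lemma A.1(i) for $\Gamma(b,B)$, evaluated at $(Z_b,y)$. These functions are bounded by a constant $H$. For any $\varphi(Z,y)$, put $\bar\varphi(Z)=q^{-1}\sum_y\varphi(Z,y)$.

### B.1 Estimating the noise rate

For $B=\mathcal V$, at most one value has arrows to all the others. Call it $y^\circ$, choosing it arbitrarily if there is none.

If $b$ is surjective and $b(Z)\ne y^\circ$, some pair $(Z_b,y)$ lies outside the closure, so $q\bar\psi_{b,\mathcal V}(Z)\ge1$. Thus the function

$$\chi_b(Z,y)=\mathbb 1\{y\ne y^\circ\}-q\bar\psi_{b,\mathcal V}(Z)$$

satisfies $\chi_b(Z,b(Z))\le0$ everywhere.

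The *test functions* are the $\psi_{b,B}$, the $\chi_b$, and the indicators $\mathbb 1_v=\mathbb 1\{y=v\}$. For $r\in[0,p]$, define

$$E_r[\varphi]=\frac{\mathbb E\varphi(Z,V_i)-r\,\mathbb E\bar\varphi(Z)}{1-r}.$$

By Definition 2.1,

$$E_r[\varphi]=(1-t)\,\mathbb E\varphi(Z,a(Z))+t\,\mathbb E\bar\varphi(Z),\qquad t=\frac{p_i-r}{1-r}.\tag{2}$$

Each $E_r[\varphi]$ is a linear combination of boundedly many $k$-wise marginal probabilities, with bounded coefficients. A random probe set contains any given $k$ positions with probability at least $L^{-k}$. By Chernoff and Hoeffding bounds, $O(L^k\delta^{-2}\log L)$ samples give estimates $\hat E_r[\varphi]$ accurate to $\delta$, with probability at least $2/3$. The accuracy holds simultaneously for all positions, test functions, and $r\in[0,p]$. We work on this event.

**Lemma B.1.** *The learner can compute $\hat p_i\in[0,p]$ with $|\hat p_i-p_i|=O(\sqrt\delta)$.*

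*Proof.* Define

$$G(r)=\min\Big\{\min_vE_r[\mathbb 1_v],\ \min_{b\text{ surjective}}\max\big(E_r[\psi_{b,\mathcal V}],E_r[\chi_b]\big)\Big\}.$$

First, $G(p_i)\le0$. If $a$ is not surjective, a value outside its range shows this. Otherwise take $b=a$.

Now let $r<p_i$, so that $p_i-r\le t\le1$. By (2), $E_r[\mathbb 1_v]\ge t/q$. With $u=\mathbb E\bar\psi_{b,\mathcal V}$, we also have

$$E_r[\psi_{b,\mathcal V}]\ge tu,\qquad E_r[\chi_b]\ge t/2-qu.$$

Separating the cases $u\ge t/(4q)$ and $u<t/(4q)$ gives

$$G(r)\ge\frac{t^2}{4q}\ge\frac{(p_i-r)^2}{4q}.$$

The function $G$ is Lipschitz on $[0,p]$ with a known constant $C$, and its estimate $\hat G$ is accurate to $\delta$. Let $\hat p_i$ be the least multiple of $\delta$ in $[0,p]$ with $\hat G(\hat p_i)\le(C+1)\delta$. The largest multiple not exceeding $p_i$ qualifies. Hence $\hat p_i\le p_i$ and $(p_i-\hat p_i)^2\le4q(C+2)\delta$. ∎

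Write $\hat E=\hat E_{\hat p_i}$. For a known $\zeta=\Theta(\sqrt\delta)$, every test function now satisfies

$$\big|\hat E[\varphi]-\mathbb E\varphi(Z,a(Z))\big|\le\zeta,\qquad|\hat p_i-p_i|\le\zeta.\tag{3}$$

### B.2 Recovering the intended value

Take $\delta$ small enough that $2q\zeta<1$, and set

$$B=\{v:\hat E[\mathbb 1_v]>\zeta\},\qquad
\mathcal S=\{b:\ B\subseteq\mathrm{range}(b),\ \hat E[\psi_{b,B}]\le(2qH+1)\zeta\}.$$

Let $D(Z)=B\cap\{b(Z):b\in\mathcal S\}$. Define $\hat a(Z)$ as the member of $D(Z)$ to which every other member has an arrow, using the arrows for $B$. There is at most one such member. If there is none, put $\hat a(Z)=0$.

**Lemma B.2.** *Under the true distribution of $Z$, we have $P(\hat a(Z)\ne a(Z))=O(J\zeta)$.*

*Proof.* By (3), $B\subseteq\mathrm{range}(a)$ and $P(a(Z)\notin B)\le2q\zeta$. In particular, $B$ is nonempty. Since $\psi_{a,B}(Z,a(Z))=0$ whenever $a(Z)\in B$, its mean is at most $2qH\zeta$. Therefore $a\in\mathcal S$.

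For each $b\in\mathcal S$,

$$P\big((Z_b,a(Z))\notin\mathrm{cl}_k(\Gamma(b,B))\big)\le\mathbb E\psi_{b,B}(Z,a(Z))\le(2qH+2)\zeta.$$

Outside an event of probability $2q\zeta+J(2qH+2)\zeta$, all these pairs lie in their closures and $a(Z)\in B$. Then $a(Z)\in D(Z)$, and every other member of $D(Z)$ has an arrow to $a(Z)$. ∎

### B.3 Composition

The learned sampler evaluates $\hat a$ at each position and applies replacement noise at rate $\hat p_i$. Couple it with the true execution on the same input. At a first disagreement, either $\hat a$ fails on the true prefix or the two replacement decisions differ. By Lemma B.2 and (3), the traces differ with probability $O(LJ\zeta)$. Choose $\delta$ to make this at most $\tau\le1/3$. Implementing the sampler with fair bits adds an exponentially small error, which we include in $\tau$.

Finally, replace the output by a uniform symbol with probability $\tau$. The resulting predictor satisfies $\hat\mu\ge\tau/q$ and $\mathbb E_{\mathbf X}\|\mu-\hat\mu\|_1\le4\tau$.

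For $u\in[0,1]$ and $v\in[\epsilon,1]$, with $\epsilon\le1/e$,

$$u\log(u/v)-u+v\le|u-v|\log(1/\epsilon).$$

Indeed, the left side is at most $v-u$ if $u\le v$, and equals $\int_v^u\log(s/v)\,ds$ otherwise. Summing over outputs gives $\mathcal E(\hat\mu)\le4\tau\log(q/\tau)$. This is at most $\eta$ for a choice with $1/\delta=\mathrm{poly}(L,1/\eta)$. Every step runs in polynomial time. ∎

### B.4 The noiseless case

For comparison, we recall the argument of Rivest & Sloan (1994). Maintain evaluators that either return the correct value or abstain. To learn position $i$, probe it on fresh samples and discard those on which an earlier evaluator abstains. Keep all candidates consistent with the remaining samples, and abstain when they disagree.

The true candidate is always kept. With polynomially many samples, each kept candidate differs from it on non-abstaining inputs of total probability at most $\tau/(LJ)$. The final abstention probability is therefore at most $\tau$.

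## C Proofs of Theorems 5.2 and 3.4(b)

Complete libraries are $1$-ambiguous, so we may assume $k\ge1$. The constructions use a repetition parameter $N$. An error is *negligible* if it is at most $\mathrm{poly}(N+|F|)\,e^{-\Omega(N)}$. Taking $N$ to be a large constant multiple of $\lambda+|F|$ makes the total of these errors smaller than both $2^{-\lambda}$ and $1/50$.

### C.1 Three indistinguishable distributions

Opposite arrows supply a set $B$, distinct values $y_0,y_1\in B$, operations $g_0,g_1$ whose ranges contain $B$, and tuples $x_0^*,x_1^*$ with

$$g_b(x_b^*)=y_b,\qquad(x_b^*,y_{1-b})\in\mathrm{cl}_k(\Gamma(g_b,B)),\qquad b\in\{0,1\}.$$

A *switch* consists of two disjoint tuples of positions $z=(x_0,x_1)$ and a noiseless position $V=g_b(x_b)$. It stores the bit $b$. Put $z^*=(x_0^*,x_1^*)$.

**Lemma C.1.** *There are rational distributions $\nu\equiv_k\nu_0\equiv_k\nu_1$ on $(z,V)$ such that:*

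- *under $\nu$, we have $V=g_0(x_0)=g_1(x_1)$;*
- *under $\nu_b$, we have $V=g_b(x_b)$, and $\nu_b(z^*,y_b)>0$.*

*Proof.* Lemma A.1 gives $\alpha_b\equiv_k\beta_b$ on $(x_b,V)$, with $\alpha_b$ supported on $\Gamma(g_b,B)$ and $\beta_b(x_b^*,y_{1-b})>0$. We may add the same measure on $\Gamma(g_b,B)$ to both. Since $g_b$ attains every value in $B$, we can thereby arrange that $\alpha_b(x_b^*,y_b)>0$ and that $\alpha_0,\alpha_1$ have the same $V$-marginal. Normalize. As $k\ge1$, all four distributions share this marginal.

Let $\otimes_V$ denote the joint law under which $x_0$ and $x_1$ are independent given $V$. Set

$$\nu=\alpha_0\otimes_V\alpha_1,\qquad\nu_0=\alpha_0\otimes_V\beta_1,\qquad\nu_1=\beta_0\otimes_V\alpha_1.$$

The support claims follow directly.

To compare $\nu_0$ with $\nu$, take at most $k$ coordinates. If all belong to $x_1$, their laws agree because $\alpha_1\equiv_k\beta_1$. Otherwise at most $k-1$ belong to $x_1$. These have the same joint law with $V$ in both cases, and given $V$, the tuple $x_0$ is independent of them with the same conditional law. The comparison of $\nu_1$ with $\nu$ is symmetric. ∎

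### C.2 Reading a bit without revealing it

Choose a rational $\gamma\in(0,1/2]$ such that, for both values of $b$,

$$\nu_b=\gamma\,\delta_{(z^*,y_b)}+(1-\gamma)\nu_b'$$

with $\nu'_b$ a distribution. Take $N$ switches that store the same bit. The following procedure supplies their arguments in order, without knowing the bit in advance.

Mark each index independently with probability $\gamma$, and let $T$ be the last marked index.

- Before $T$, draw $z$ from its marginal under $\nu$.
- At $T$, supply $z^*$ and read $b$ from $V=y_b$.
- After $T$, draw $z$ from its marginal under $\nu_b'$.

If nothing is marked, use $\nu$ throughout and return $0$.

**Lemma C.2.** *The procedure returns $b$ with probability at least $1-(1-\gamma)^N$. Any $k$ coordinates of the switches have a law within $(1-\gamma)^N$ of their law under $\nu^{\otimes N}$.*

*Proof.* The first claim is immediate. For the second, use the same marks to generate a sample from $\nu_b^{\otimes N}$: marked indices receive $(z^*,y_b)$, and unmarked indices receive a draw from $\nu'_b$.

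Condition on $T=t$, which places no constraint on the earlier marks. The comparison sample and the actual switches then have the respective laws

$$\nu_b^{\otimes(t-1)}\otimes\delta_{(z^*,y_b)}\otimes(\nu_b')^{\otimes(N-t)}
\qquad\text{and}\qquad
\nu^{\otimes(t-1)}\otimes\delta_{(z^*,y_b)}\otimes(\nu_b')^{\otimes(N-t)}.$$

These are $k$-equivalent, since $\nu_b\equiv_k\nu$. Average over $t$. The only remaining event is that nothing is marked, which has probability $(1-\gamma)^N$. Finally, $\nu_b^{\otimes N}\equiv_k\nu^{\otimes N}$. ∎

### C.3 Hiding the procedure's internal state

The marks and the recovered bit must also be protected. A *controller* is a Boolean circuit with fair random bits whose inputs and outputs are grouped into *ports*, each encoding one symbol. If its gates are partitioned into *cells*, the *view* of a cell consists of its input port, random bits, incoming wires, and computed wires.

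We use the passive-security theorem of Ben-Or, Goldwasser & Wigderson (1988), proved in full by Asharov & Lindell (2017). Suppose $n\ge2k+1$ parties hold the inputs of an arithmetic circuit over a finite field with more than $n$ elements. A polynomial-size protocol delivers its designated outputs with perfect correctness. The joint view of any $k$ parties has a distribution that depends only on their own inputs and outputs. The protocol proceeds gate by gate, so messages concerning a wire depend only on inputs that are ancestors of that wire.

**Lemma C.3.** *In polynomial time, a controller can be replaced by one with the same input/output distribution, partitioned into cells with at most one port each. Given all port values, the conditional law of the views of any $k$ cells depends only on the ports in those cells. The same conditional law applies when input ports are computed from earlier output ports, and the joint law of the ports is then also preserved.*

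*Proof.* Use a field of characteristic two and one party for each port, adding parties if necessary. Form each random bit of the controller as the XOR of private fair bits from all parties. The private bits of any $k$ parties are independent of these XORs, and hence of the outputs when the inputs are fixed. Apply the cited theorem and take each party's computation as a cell. This proves the claims for fixed inputs.

Now let the inputs $v$ be computed from earlier outputs $z$, so that $v=f(z)$ and the combined circuit is acyclic. For given random bits, this circuit produces ports $(v,z)$ and views $\omega$ exactly when $v=f(z)$ and the run with inputs held at $v$ produces $(z,\omega)$. The probability of this event is $\mathbb 1\{v=f(z)\}\,P_v(z,\omega)$, where $P_v$ is the law with fixed inputs. Both remaining claims follow. ∎

### C.4 Proof of Theorem 5.2

Give each bit of $w$ its own $N$ switches. The controller runs the procedure of Appendix C.2 independently for each bit, then evaluates $F$ on the recovered key and $\mathbf x$. It samples the required rational distributions from fair bits with negligible error. Each switch argument, each switch value, each input, and the output has its own port. The controller does not depend on $w$.

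Apply Lemma C.3. Represent bits by the symbols $0,1$, and use completeness to implement each Boolean gate and port encoding by a noiseless circuit of constant size. Every position in these circuits is a function of $\mathbf x$ and one cell's view. Assign each switch value to the cell that reads it.

It remains to supply fair bits. Apply any operation to the first inputs, at rate $p$, and test whether its value is $0$. Given $\mathbf x$, the result is $1$ with probability in $[p/q,1-p/q]$. The XOR of $N$ independent copies has bias at most $(1-2p/q)^N$.

Given $\mathbf x$ and the generated bit, the positions of this generator are independent of everything else, with a law that does not depend on $w$. Probing them therefore reveals no more than the view of the cell that uses the bit. Treating all generated bits as fair changes the joint law negligibly.

This defines $C_w$. By Lemma C.2, its output is $F(w,\mathbf x)$ except with negligible probability. Any $k$ positions concern at most $k$ cells. By Lemma C.3, their values can be generated from $\mathbf x$, $Y$, and at most $k$ switch coordinates, by a rule independent of $w$. By Lemma C.2, applied to each key bit, the law of those coordinates is negligibly far from one that does not depend on $w$. Both conditions of Definition 5.1 follow. ∎

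### C.5 Concealment implies hardness

**Lemma C.4.** *If one-way functions exist, a class that conceals computations from $k$ probes is not efficiently learnable from $k$ probes at accuracy $1/50$, even with chosen inputs and adaptive probes.*

*Proof.* One-way functions imply efficiently computable keyed functions $F(w,\cdot):\{0,1\}^\lambda\to\{0,1\}$ that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage (Goldreich et al., 1986; Håstad et al., 1999). Extend the key space by two keys $w_0,w_1$ computing the constants $0,1$. Use uniform Boolean inputs.

Given an oracle $f$, run the learner and answer each execution on $\mathbf x$ by executing $C_{w_{f(\mathbf x)}}$.

Suppose $f=F(w,\cdot)$. Fix the learner's randomness and its earlier observations. An execution has at most $q^{k+1}$ possible transcripts, and each determines the probed set. By Definition 5.1, the simulated transcript is within $q^{k+1}2^{-\lambda}$ of one from $C_w$, even for adaptive probes. The learner therefore succeeds with probability at least $2/3-o(1)$.

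On success, Pinsker's inequality bounds the mean total variation between $\hat\mu$ and the concept by $1/10$. A sample from $\hat\mu$ at a fresh input then equals $f(\mathbf x)$ with probability at least $4/5$. The overall agreement probability is at least $8/15-o(1)$.

For a random $f$, stop the learner at its polynomial time bound. The fresh input has been queried with probability $o(1)$, so the agreement probability is at most $1/2+o(1)$. This distinguishes the two oracles. ∎

Theorem 3.4(b) follows from Theorem 5.2 and this lemma.

## D Proof of Theorem 5.3

### D.1 Error correction with short memory

Consider a deterministic *logical circuit* over $\mathcal V$ whose gates have fan-in and fan-out at most two. Its *sources* are existing positions, which may be read any number of times.

**Lemma D.1.** *For a complete library there is $p_0>0$ with the following property. For $p\le p_0$ and every $N$, a logical circuit has an efficiently constructible implementation, of size polynomial in $N$ and its own size, with rate $p$ at every position. Each new position is assigned to a logical gate, and:*

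*(i) For each logical gate, a designated position has the correct value except with probability $1/19$ plus a negligible term.*

*(ii) Outside a negligible event determined by the implementation's noise, each position is a function of that noise and of the logical values at most $N$ edges upstream of its gate.*

*Proof.* For some constant $r$, there are efficiently constructible $r$-regular multigraphs on $m$ vertices, with $8rN\le m=O(N)$, whose nontrivial eigenvalues have magnitude at most $r/8$. The number of edges between vertex sets $A,A'$ then satisfies the mixing bound

$$e(A,A')\le\frac{r|A||A'|}{m}+\frac r8\sqrt{|A||A'|}$$

(Hoory et al., 2006). If $|A|\le m/4$, it follows that at most $|A|/4$ vertices have $r/2$ or more neighbors in $A$.

*Construction.* Replace each logical gate by $m$ *blocks*, indexed by the vertices. For each parent gate, block $j$ reads the outputs of the blocks at the neighbors of $j$ and takes their most frequent value. It reads source parents directly. It then applies the logical operation. By completeness, a block needs at most a constant number $s_0$ of positions.

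A block is *faulty* if a replacement occurs in it. Blocks are faulty independently, each with probability at most $s_0p$. A block is *suspect* if it is faulty or if, for some parent gate, at least $r/2$ of its reads come from suspect blocks. This status depends only on the noise. By induction, a block that is not suspect outputs the correct logical value.

*Clusters.* The *cluster* of a suspect block consists of the blocks from which it can be reached along a directed path of suspect blocks, including itself. Let $W$ be a cluster with $|W|\le m/4$. Every nonfaulty member makes at least $r/2$ reads from members of $W$ at one parent gate. By the mixing consequence and the fan-out bound, there are at most $2\cdot|W|/4$ such members. Hence at least half of $W$ is faulty.

A block reads at most $2r$ others. The number of possible clusters of size $s$ ending at a given block is at most the number of rooted $s$-vertex subtrees of a $2r$-ary tree, which is at most $(2er)^s$. For $s\le m/4$, the probability that its cluster has size $s$ is therefore at most

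$$(2er)^s\,2^s(s_0p)^{s/2}=\theta^s,\qquad\theta=4er\sqrt{s_0p}.$$

Choose $p_0$ so that $\theta\le1/20$.

If some cluster has size at least $N$, consider the first block in topological order with this property. Its cluster has size at most $1+2r(N-1)\le m/4$. A union bound over blocks and sizes shows that this event is negligible.

*Conclusion.* The probability that a given block is suspect and this event does not occur is at most $\sum_{s\ge1}\theta^s\le1/19$. This proves (i).

For (ii), suppose all clusters have size below $N$. Start at the block containing the position and follow its reads backward, stopping at sources and at blocks that are not suspect. Every path stops within $N$ steps at a logical value. These values and the noise determine the position. ∎

### D.2 Noisy switches

A *raw symbol* is the value of a fixed operation applied to the first inputs at rate $p$. Given $\mathbf x$, different raw symbols are independent and identically distributed, and each value has probability at least $p/q$.

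A noisy switch has two tuples $x_0,x_1$ and a position $V$ that applies an operation $g$ to $x_b$ at rate $p$.

**One probe.** Let $g$ be nonconstant, and fill both tuples with raw symbols. No single coordinate of the switch has a law that depends on $b$.

**$d$ probes.** Let $g$ be Latin of arity $d$. Generate each argument by its own chain of $N$ noisy applications of $g$, starting at $X_d$ and using $X_1,\dots,X_{d-1}$ as the other arguments. After a replacement, the chain's value is uniform and remains so. Given $\mathbf x$, the $2d$ arguments are thus independent, and each is within $(1-p)^N$ of uniform. For exactly uniform arguments, any $d$ coordinates of the switch are independent and uniform, because a set containing $V$ omits one of its parents.

In both cases,

$$P(V=g(x_b))-P(V=g(x_{1-b}))=(1-p)\,P(g(x_0)\ne g(x_1))\ge(1-p)(p/q)^{2c}.$$

Counting matches over $N$ independent switches therefore recovers $b$ with negligible error.

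### D.3 The construction

Let $k=1$ or $k=d$, respectively, and give each key bit $N$ noisy switches. The controller reads each switch coordinate through a separate port, recovers the key, and evaluates $F$. Apply Lemma C.3. Generate each cell's random bits inside that cell, from raw symbols, as in Appendix C.4. The result is a deterministic logical circuit whose sources are the inputs, raw symbols, and switch coordinates.

Reduce gate fan-out to two using identity gates within cells. On every wire between cells, insert a line of $N$ identity gates and assign it to the sender. Append $N+1$ identity gates to the output. Apply Lemma D.1, and let $Y$ be the designated position of the last gate. Part (i) gives the first condition of Definition 5.1.

Within $N$ edges upstream of a gate, a path cannot cross an entire incoming line. All logical values on such a path therefore belong to the view of that gate's cell. By part (ii), outside a negligible event, each position of the implementation is a function of independent noise and one cell's view. Similarly, $Y$ is a function of that noise and the logical output alone.

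The remaining positions belong to switches or their generators. Given $\mathbf x$ and its last value, a generating chain is independent of everything else, with a law that does not depend on $w$. A probe in it reveals no more than the corresponding port.

Thus, up to negligible error, $Y$ and any $k$ probes can be generated from $\mathbf x$, the logical output, and the views of $k$ cells. Lemma C.3 reduces these views to at most $k$ ports. By Appendix D.2, any $k$ switch coordinates have a law that depends negligibly on $w$. This gives the second condition of Definition 5.1. ∎

Corollary 5.4 follows from Theorem 5.3, Lemma C.4, Theorem 3.4(a), and the value $\kappa=c+1$ established for Latin operations in Appendix A.2.

## E Related work

### E.1 Learning from intermediate values

The circuit model, its replacement noise, and the comparison of outcome with process supervision come from Anonymous (2027). Their trace loss is a sum of terms involving a position and its parents, which already implies that $c+1$ probes suffice. Theorem 3.4(a) replaces this arity bound by a library parameter that can be much smaller.

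Rivest & Sloan (1994) give the closest positive result, for deterministic circuits with one value per example. Retaining all surviving candidates is their idea. Our learner cannot recompute the parents' realized values, so it uses local checks and resolves disagreements by the direction of undetectable errors.

Wies et al. (2023) and Joshi et al. (2025) separate learning with complete intermediate supervision from learning with outcomes. Joshi et al. (2026) study efficient learnability when traces come from several different computations. Here all traces come from one circuit, and only the number of values seen together is limited. Emadi (2026) studies information loss and the placement of step-validity labels in multistage processes.

Choosing a few coordinates of each example is the restricted-focus model of Ben-David & Dichterman (1998). Angluin et al. (2009) learn probabilistic circuits by setting internal wires and observing the output, whereas our learner reads internal wires and cannot set them.

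### E.2 Local marginals

The closed sets of Definition 3.2 are the facial sets of the model with all $k$-way interactions; see Geiger et al. (2006). Functions such as (1) also appear as ground-state encodings of logic gates (Biamonte, 2008). Bogdanov et al. (2016) use the duality between matching marginals and low-degree functions for secret sharing. Lemma A.1 is a standard instance of this duality. The criterion of opposite arrows, and its equivalence with hardness of learning, are the contribution here.

### E.3 Private and reliable circuits

Deriving hardness of learning from pseudorandom functions goes back to Valiant (1984) and Goldreich et al. (1986). Ishai et al. (2003) introduced circuits secure against probes and connected them to multiparty computation. Their secrets enter through a protected encoder or an encoded initial state. Our circuits have neither, and they keep no state between executions. Lemma C.2 supplies the missing step from fixed wiring to a hidden value.

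The bundles in Appendix D follow von Neumann (1956) and Pippenger (1985). Counting connected error clusters is also standard, as in Gottesman (2014). We use it to bound how far errors carry information.

## F Limitations

**Noise.** The characterization concerns uniform replacement at rates between $0$ and $p$. It does not cover arbitrary stochastic gates or unobserved confounding. When all positions share one positive rate, the upper bound still holds, but we prove a matching lower bound only for the libraries in Corollary 5.4. The constant $p_0$ is small and is not claimed to reach the rates used in the experiments of Anonymous (2027).

**Libraries.** The lower bounds require completeness. Incomplete libraries can be easier than $\kappa(\mathcal F)$ indicates.

**The learner.** The vocabulary, library, and causal order are known. The polynomial's degree grows with the arity and has not been optimized. The returned sampler may combine several candidates at a position, so it need not be a library circuit of the original size.

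**Worst-case scope.** Hardness assumes one-way functions and uses specially constructed circuits. It rules out a general efficient learner below the threshold. Particular families of targets may need less supervision.
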